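# Meet-in-the-Middle Service Systems with Unrelated Travel Costs on Minor-Free Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the meet-in-the-middle k-center problem of Worrell, Lamperski, and Maillart, agents travel from k facilities to meeting sites, clients travel to the same sites, and the largest travel cost is minimized. Those authors ask what can be guaranteed when agent and client costs are unrelated, and when only m sites may be opened. We treat both questions together. Some structure is necessary, because unrelated costs can encode set cover. We assume that both costs are shortest-path costs in one network that excludes a fixed minor, such as a planar network, and that any vertex may be a site. No relation between the two sets of edge lengths is assumed.

Without a site budget, we match the optimal travel cost in polynomial time using (1+ε)k facilities, even for asymmetric costs. With a site budget and symmetric client costs, we give two polynomial-time algorithms, both of which keep agent travel within the optimum. The first uses (1+ε)k facilities and m sites, and clients travel at most 3 times the optimum. The second uses O(k) facilities and (1+ε)m sites, and clients travel at most 1+ε times the optimum. The hidden constant depends on ε and on the excluded minor. Unless P = NP, these client guarantees are best possible for the stated resources and small ε, already on planar networks with designated clients and candidate facilities.

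## 1 Introduction

The two parties in a service system seldom travel in the same way. A health worker drives while a patient walks. A collection truck keeps to wide streets while a resident cuts through an alley. A place that is near for one party can therefore be remote for the other, which is a good reason to have them meet at an intermediate site.

Worrell, Lamperski, and Maillart [22] model such systems with the *meet-in-the-middle k-center problem*. They give a 2-approximation for equal agent and client metrics, and a 3-approximation for metrics that satisfy a joint triangle inequality. They leave open the case of unrelated metrics and the case of a budget on the number of sites.

Two arbitrary metrics admit no constant guarantee, even with a constant factor more facilities (Proposition 5.1). However, agents and clients have something in common that a pair of cost matrices does not record: they move through the same territory, so they can meet wherever their routes cross. We show that this can replace any numerical relation between their costs.

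**One network, two costs.** As an example, take a street grid in which agents drive only east–west, clients walk only north–south, and some blocks are closed. Each facility reaches a horizontal segment and each client reaches a vertical segment. The planner must choose few horizontal segments that together meet all the vertical ones. Neither metric alone indicates which clients can share a facility, so greedy k-center arguments do not apply. Nevertheless, the number of facilities can be approximated to any accuracy. The same holds for arbitrary lengths on any network that excludes a fixed minor.

### 1.1 Summary of contributions

Let OPT be the optimal travel cost with k facilities and m sites. Our algorithms never make an agent travel more than OPT. We call the factor by which a client may exceed OPT the *stretch*. Table 1 gives the best stretch for nine combinations of resources.

| | m sites | (1+ε)m sites | no site budget |
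|---|---|---|---|
| **k facilities** | no constant | no constant | no constant |
| **(1+ε)k facilities** | 3 | 3 | 1 |
| **O(k) facilities** | 3 | 1+ε, but not 1 | 1 |

*Table 1: Best polynomial-time stretch on networks that exclude a fixed minor, for small fixed ε > 0, with sites allowed at every vertex. The first two columns assume symmetric client costs. The constant in O(k) depends on ε and the minor. The lower bounds assume P ≠ NP and hold on planar networks in the model of Subsection 2.1.*

**First principles.** In Section 3 we place the agent's trip and the reversed client's trip on a single time axis. This gives one Voronoi diagram that respects both costs. It yields an approximation scheme and a constant integrality gap for the associated covering problem.

**Location methods.** In Section 4 we develop the algorithms.

- **No site budget.** Stretch 1 is attainable with (1+ε)k facilities (Theorem 4.1).
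- **Exact site budget.** Stretch 3 is attainable with (1+ε)k facilities (Theorem 4.2).
- **Nearly exact site budget.** Stretch 1+ε is attainable with O(k) facilities and (1+ε)m sites (Theorem 4.3). This is the most involved result.

**Limits.** In Section 5 we establish the lower bounds of Table 1.

## 2 Problem statement and related work

We state the problem in Subsection 2.1, describe the cost regimes in Subsection 2.2, and review related work in Subsection 2.3.

### 2.1 The meet-in-the-middle problem on a network

Let $G=(V,E)$ be a graph on $n$ vertices. An *arc* is an edge with a direction. Each arc $e$ has an agent length $c_e$ and a client length $w_e$, both in $\mathbb Q_{\ge0}\cup\{\infty\}$. Let $c(u,v)$ and $w(u,v)$ be the resulting shortest-path costs from $u$ to $v$. For finite $a\ge0$, the *agent balls* and *client balls* are

$$B_c(u,a):=\{v: c(u,v)\le a\},\qquad B_w(u,a):=\{v:w(u,v)\le a\}.$$

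We are given a nonempty set of clients $C\subseteq V$, candidate facilities $\Phi\subseteq V$, and positive integers $k,m\le n$. A *design* consists of facilities $F\subseteq\Phi$ and sites $M\subseteq V$. The set $M$ contains every place where clients are served, including any facility that they visit directly. Define

$$r_1(F,M):=\max_{s\in M}\min_{f\in F}c(f,s),\qquad r_2(M):=\max_{i\in C}\min_{s\in M}w(i,s),$$

$$\mathrm{OPT}:=\min\big\{\max\{r_1(F,M),r_2(M)\}: |F|\le k,\ |M|\le m\big\}.$$

We assume that OPT is finite. Taking $m=n$ removes the site budget. If also $C=\Phi=V$, we recover the problem of [22].

An *$(\alpha,\beta,\rho)$-approximation* is a polynomial-time algorithm that returns a design with

$$|F|\le\alpha k,\qquad |M|\le\beta m,\qquad r_1(F,M)\le \mathrm{OPT},\qquad r_2(M)\le\rho\,\mathrm{OPT}. \tag{1}$$

### 2.2 Travel cost regimes

Every pair of metrics arises on a complete graph, so our regimes restrict $G$. Fix an integer $h\ge3$.

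**Shared network costs.** The graph $G$ has no $K_h$ minor, and the lengths are arbitrary. Planar networks qualify with $h=5$.

**Shared network costs with symmetric clients.** In addition, the two arcs of each edge have equal client length. Agent lengths may still be asymmetric.

*Remark 2.1.* It is essential that every vertex may be a site. Take the grid of Section 1 with no closed blocks, one row for each set of a set cover instance, and one column for each element. Permitting sites only at the incidences reproduces set cover.

### 2.3 Related work

**Meeting in the middle.** The guarantees of [22] are the only earlier ones that we know for this problem. They keep exactly k facilities and need no network structure, but they require related metrics and have no site budget. Kirkpatrick et al. [16] study diameter and radius under a meeting distance defined by one directed graph.

**Covering with one metric.** Local search was developed for geometric covering and packing by Mustafa and Ray [18] and by Chan and Har-Peled [7]. Combined with Voronoi contraction, it gives an approximation scheme for covering vertices by balls in minor-free graphs; see Filtser and Le [11]. Browne and Chang [5] show that Voronoi contraction gives minor-preserving supports for balls in one directed metric. Bousquet et al. [4] bound the gap between packing and covering such balls. Theorem 3.1 uses the same contraction idea, in a setting that accommodates two metrics.

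**Two families of regions.** Raman and Ray [20] construct planar supports for intersections between two non-piercing families of regions. Raman and Singh [21] treat cross-free families in graphs of bounded genus. These results cover cases such as our grid example. They do not address all minor-free graphs, and balls can pierce even in planar graphs [5].

**Other tools.** Proposition 3.2 follows the ε-net argument of Pyrga and Ray [19]. The factor 3 comes from the k-supplier argument of Hochbaum and Shmoys [15]. Theorem 4.3 uses the metric weak coloring numbers of Bourneuf and Pilipczuk [3], which build on Chang et al. [8].

## 3 First principles

We construct the common Voronoi diagram in Subsection 3.1 and apply it to covering in Subsection 3.2. Throughout, $G$ has no $K_h$ minor.

### 3.1 One Voronoi diagram for two costs

A *timed network* on $G$ gives each arc $e$ a nondecreasing function $\varphi_e:\mathbb R\cup\{\infty\}\to\mathbb R\cup\{\infty\}$ with $\varphi_e(t)\ge t$. A traveler who enters $e$ at time $t$ leaves it at time $\varphi_e(t)$. A *source* is a vertex with a finite start time, and a *demand* is a vertex with a finite deadline. A source *serves* a demand if some walk from the source, begun at its start time, reaches the demand by its deadline.

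A *support* for a finite family of sources, with repetitions allowed, is a graph on that family with the following property. For every demand, the sources that serve it induce a connected or empty subgraph.

**Theorem 3.1.** *Every finite family of sources in a timed network on $G$ has a support with no $K_h$ minor.*

*Proof.* Run Dijkstra's algorithm from all the sources at once. It computes earliest arrival times because each $\varphi_e$ is nondecreasing and satisfies $\varphi_e(t)\ge t$ [10]. Its parent pointers partition the reachable vertices into trees, each rooted at one source. Let $o(v)$ be the source whose tree contains $v$. No source can reach $v$ earlier than $o(v)$ does.

Delete the unreachable vertices and contract each tree to its source. This gives a minor of $G$. For each source $a$ without a tree, attach $a$ as a leaf to $o(v)$, where $v$ is the vertex of $a$. Adding leaves creates no $K_h$ minor, since $h\ge3$.

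Suppose that $a$ serves a demand at vertex $i$ by the walk $v_0,\dots,v_p=i$. The source $o(v_j)$ can reach $v_j$ no later than this walk does, and can then follow the rest of the walk. By monotonicity, it serves the demand too. Consecutive terms of

$$a,\ o(v_0),\ o(v_1),\ \dots,\ o(v_p)$$

are equal or adjacent. Hence every source that serves the demand is joined to $o(i)$ through sources that serve it. □

A meeting of an agent and a client can be read as a single trip in a timed network.

**Lemma 3.1.** *There is a timed network on $G$ in which, for all vertices $f,i$ and all $a,b\ge0$, the source $(f,-a)$ serves the demand $(i,1+b)$ if and only if $B_c(f,a)\cap B_w(i,b)\ne\emptyset$.*

*Proof.* Let $\bar e$ be the reverse of $e$, and set

$$\varphi_e(t):=\begin{cases}t+c_e&\text{if }t+c_e\le0,\\ \max\{t,1\}+w_{\bar e}&\text{otherwise.}\end{cases}$$

This function is nondecreasing and at least $t$.

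Suppose that $s$ lies in both balls. A shortest agent path from $f$ reaches $s$ by time 0. In both cases of the definition, $\varphi_e(t)\le\max\{t,1\}+w_{\bar e}$. Continuing backwards along a shortest client path from $i$ to $s$ therefore reaches $i$ by time $1+b$.

Conversely, take a walk that serves the demand. After it uses the second case, its time is at least 1, so it never uses the first case again. Let $s$ be the vertex that separates these two, possibly empty, portions. The first portion has agent length at most $a$. The reverse of the second has client length at most $b$. Thus $s$ lies in both balls. □

**Corollary 3.1.** *Every finite family of agent balls is the vertex set of a $K_h$-minor-free graph in which the members meeting any given client ball induce a connected or empty subgraph. The same holds with agents and clients exchanged.*

*Proof.* Combine Theorem 3.1 and Lemma 3.1. For the second statement, exchange the two length functions. □

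### 3.2 Covering

Given finite families of sources and demands, a *cover* is a set of sources that serves every demand. Assume that a cover exists and that the serving relation is given.

> **Algorithm 1** Local search with parameter $b$
>
> 1. Let $L$ be the set of all sources.
> 2. While some set of at most $b$ members of $L$ can be replaced by fewer sources so that $L$ remains a cover, make the replacement.
> 3. Return $L$.

**Proposition 3.1.** *For every $\varepsilon\in(0,1]$ there is $b=O_h(\varepsilon^{-2})$ such that, in every timed network on $G$, Algorithm 1 returns a cover of size at most $1+\varepsilon$ times the minimum.*

*Proof.* See Appendix A.1. □

We call $\varepsilon$ the *accuracy* of Algorithm 1. For fixed $h$ and $\varepsilon$, the algorithm runs in polynomial time. By Lemma 3.1, it applies to choosing few agent balls that meet all of a given family of client balls.

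We also need to round fractional covers. Fix $r\ge0$. For a client ball $B$, let $N(B):=\{f\in\Phi:B_c(f,r)\cap B\neq\emptyset\}$. Write $x(S):=\sum_{f\in S}x_f$.

**Proposition 3.2.** *There is a constant $\lambda_h$ with the following property. Let $x\in\mathbb R_{\ge0}^{\Phi}$, and let $\mathcal B$ be a finite family of client balls with $x(N(B))\ge1$ for all $B\in\mathcal B$. Then some set of at most $\lambda_h x(\Phi)$ candidates meets $N(B)$ for every $B\in\mathcal B$.*

*Proof.* See Appendix A.2. □

## 4 Meet-in-the-middle location methods

Subsection 4.1 treats designs with (1+ε)k facilities, and Subsection 4.2 treats designs with stretch 1+ε.

The value OPT is one of the at most $2n^2$ shortest-path costs. We run each method for every finite such value $r$, and keep the output for the smallest $r$ at which (1) holds with $r$ in place of OPT. It therefore suffices to analyze the run with $r=\mathrm{OPT}$. Fix an optimal design $(F^*,M^*)$ and a constant $\varepsilon\in(0,1]$, and write

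$$U(F):=\bigcup_{f\in F}B_c(f,r).$$

Any nonempty $M\subseteq U(F)$ satisfies $r_1(F,M)\le r$.

### 4.1 Nearly k facilities

**Theorem 4.1.** *Under shared network costs and with no site budget, one can find in polynomial time a design with at most $(1+\varepsilon)k$ facilities in which no agent or client travels more than* OPT.

*Proof.* The agent balls of radius $r$ around $F^*$ meet every ball $B_w(i,r)$ with $i\in C$. Algorithm 1 finds $F\subseteq\Phi$ with the same property and $|F|\le(1+\varepsilon)k$. Take $M=U(F)$. □

**Theorem 4.2.** *Under shared network costs with symmetric clients, there is a $(1+\varepsilon,1,3)$-approximation.*

*Proof.* Choose a maximal set $C'\subseteq C$ whose balls $B_w(p,r)$ are pairwise disjoint. Each of these balls contains a site of $M^*$, so $|C'|\le m$. Compute $F$ as in Theorem 4.1. For each $p\in C'$, open one site $s_p\in U(F)\cap B_w(p,r)$.

By maximality, the ball $B_w(i,r)$ of any client $i$ meets $B_w(p,r)$ for some $p\in C'$. Symmetry gives $w(i,p)\le2r$, and so $w(i,s_p)\le3r$. □

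### 4.2 Nearly optimal travel and nearly m sites

**Theorem 4.3.** *Under shared network costs with symmetric clients, there is an $(\alpha,1+\varepsilon,1+\varepsilon)$-approximation, where $\alpha$ depends only on $h$ and $\varepsilon$.*

The difficulty is that reaching every client ball is no longer enough. The facilities must reach vertices that many clients can share. Such vertices lie in intersections of client balls, to which Corollary 3.1 does not apply.

We proceed in three stages. First, a linear program gives facilities for which $O(m)$ sites suffice. Next, we use those facilities to identify $O(m)$ *items* that capture what an optimal design could do better. Finally, a greedy procedure collects nearly all the items that $F^*$ collects.

If $r=0$, Theorem 4.2 already gives the result. So assume $r>0$, and let $\eta:=\varepsilon/7$.

**Tokens.** We first replace client distances by intersections of short lists.

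**Lemma 4.1.** *There is an integer $Q=Q(h,\eta)$ for which the following can be computed in polynomial time: a linearly ordered set of* tokens, *a client ball $B(g)$ for each token $g$, and sets of tokens $T(i)$ for $i\in C$ and $P(s)$ for $s\in V$, called* lists. *They satisfy:*

1. *If $w(i,s)\le r$, then $T(i)\cap P(s)\ne\emptyset$.*
2. *If $g\in P(s)$, then $s\in B(g)$. If $g\in T(i)$, then $B(g)\subseteq B_w(i,(1+3\eta)r)$.*
3. *Every list has at most $Q$ tokens. Every token is the last element of at most $2^Q$ distinct sets that are subsets of lists.*

*Proof.* See Appendix A.3. □

Sort each $T(i)$ in increasing order. The distinct prefixes of these lists are the *nodes* of a tree. Its root is the empty prefix, and the parent of any other node is obtained by dropping its last token. Let $\deg(\nu)$ be the number of children of $\nu$.

For a token set $X$, call $\nu$ *open under $X$* if $\nu\cap X=\emptyset$, and *closed under $X$* otherwise. Call $X$ *feasible* if it meets every $T(i)$. Define

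$$\operatorname{load}(X):=\sum_{\nu\text{ open under }X}\deg(\nu).$$

This is the number of nodes whose parent is open under $X$. Let $X^*:=\bigcup_{s\in M^*}P(s)$ and $D:=Q^22^Q$.

**Lemma 4.2.** *The set $X^*$ is feasible, and $\operatorname{load}(X^*)\le Dm$.*

*Proof.* Feasibility follows from Lemma 4.1(1). Let $\nu$ have an open parent, and let $T(i)$ extend $\nu$. The first token of $T(i)$ in $X^*$ is not in the parent of $\nu$. Hence $\nu$ is a nonempty prefix of a node whose last token is in $X^*$. There are at most $Qm$ tokens in $X^*$. Each ends at most $2^Q$ nodes, and each node has at most $Q$ nonempty prefixes. □

**A first set of facilities.** Let $A(F):=\{g:B(g)\cap U(F)\ne\emptyset\}$. Since $M^*\subseteq U(F^*)$, Lemma 4.1(2) gives $X^*\subseteq A(F^*)$. Abbreviate $x(N(B(g)))$ to $x(g)$, and consider the linear system

$$\begin{aligned}
&x(\Phi)\le k,\qquad \sum_\nu\deg(\nu)\,u_\nu\le Dm,\qquad x,u\ge0,\\
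&u_\nu+\sum_{g\in\nu}x(g)\ge1\quad\text{for every node }\nu,\\
&u_{T(i)}=0\quad\text{for every }i\in C.
\end{aligned}\tag{2}$$

**Lemma 4.3.** *One can find in polynomial time a set $F_0\subseteq\Phi$ such that $|F_0|\le4Q\lambda_hk$, the set $A(F_0)$ is feasible, and $\operatorname{load}(A(F_0))\le2Dm$.*

*Proof.* By Lemma 4.2, system (2) is satisfied when $x$ indicates $F^*$ and $u$ indicates the nodes open under $X^*$. Compute any solution $(x,u)$, and call a token $g$ *heavy* if $x(g)\ge1/(2Q)$.

Apply Proposition 3.2 to $2Qx$. It shows that some set $F'$ of at most $2Q\lambda_hk$ candidates has every heavy token in $A(F')$. Algorithm 1 with accuracy 1 finds such a set $F_0$ of size at most $4Q\lambda_hk$.

A node $\nu$ that is open under $A(F_0)$ has at most $Q$ tokens, none of them heavy. Thus $u_\nu>1/2$. It follows that no $T(i)$ is open, and that $\operatorname{load}(A(F_0))\le2\sum_\nu\deg(\nu)u_\nu\le2Dm$. □

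**Items.** Let $\theta:=\lceil D/\eta\rceil$. Grow a subtree $\mathcal T$ from the root by the following rule: if $\nu\in\mathcal T$ is open under $A(F_0)$ or has at most $\theta$ children, add all its children.

Let $H$ be the set of tokens that occur in nodes of $\mathcal T$. The *type* of a vertex $s$ is $P(s)\cap H$. There are two kinds of items, which we keep distinct.

- **Nonempty types of vertices.** A set $F$ *collects* a type if $U(F)$ contains a vertex of that type.
- **Non-root nodes of $\mathcal T$.** A set $F$ *collects* a node if the parent of that node is closed under $A(F)$.

In both cases, $F$ collects an item exactly when one of its members does.

**Lemma 4.4.** *There are at most $D'm$ items, where $D':=2D\theta^Q(1+2^Q)$.*

*Proof.* For a non-root node $\mu\in\mathcal T$, let $\nu$ be its longest nonempty prefix whose parent is open under $A(F_0)$. By Lemma 4.3, there are at most $2Dm$ possible nodes $\nu$. Every node on the path from $\nu$ to $\mu$, other than $\mu$, is closed under $A(F_0)$ and had its children added. So it has at most $\theta$ children. Each $\nu$ therefore accounts for at most $1+\theta+\dots+\theta^{Q-1}\le\theta^Q$ nodes $\mu$.

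Hence $\mathcal T$ has at most $2D\theta^Qm$ non-root nodes. Each token of $H$ ends one of them, so $|H|\le2D\theta^Qm$. By Lemma 4.1(3), there are at most $2^Q|H|$ nonempty types. □

Set $\gamma:=\eta/(Q2^Q)$.

> **Algorithm 2** Location with a site budget
>
> 1. Compute the tokens of Lemma 4.1 and the set $F_0$ of Lemma 4.3.
> 2. Construct $\mathcal T$ and the items, and set $F\leftarrow F_0$.
> 3. Repeat $k\lceil D'/\gamma\rceil$ times: add to $F$ a candidate that collects the most items not yet collected by $F$.
> 4. Use Algorithm 1 with accuracy $\eta$ to choose a small set $M\subseteq U(F)$ that meets $B_w(i,(1+3\eta)r)$ for every $i\in C$.
> 5. Return $(F,M)$.

**Computational complexity.** The prefix tree has at most $Qn+1$ nodes, and there are at most $n$ types. Every step is thus polynomial for fixed $h$ and $\varepsilon$.

**Approximation guarantee.** The main point is that $U(F)$ contains a good set of sites.

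**Lemma 4.5.** *After Step 3, some $M'\subseteq U(F)$ satisfies $|M'|\le(1+3\eta)m$ and $r_2(M')\le(1+3\eta)r$.*

*Proof.* The gains in Step 3 are nonincreasing and sum to at most $D'm$. After that step, no candidate collects more than $\gamma m/k$ new items. Call an item *missed* if $F^*$ collects it and $F$ does not. Since $|F^*|\le k$, at most $\gamma m$ items are missed.

For each node $\nu$ closed under $A(F)$, choose a token $g\in\nu\cap A(F)$ and a vertex $\sigma(\nu)\in U(F)\cap B(g)$. By Lemma 4.1(2), $\sigma(\nu)$ is within $(1+3\eta)r$ of every client whose list has $\nu$ as a prefix. Let $M'$ consist of the following vertices.

- (a) For each $s\in M^*$ whose type is nonempty and not missed, one vertex of $U(F)$ of that type. Such a vertex exists because $F^*$, and hence $F$, collects the type.
- (b) The vertex $\sigma(\nu)$ for each $\nu\in\mathcal T$ that is closed under $A(F)$, is open under $X^*$, and has more than $\theta$ children.
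- (c) The vertex $\sigma(\nu)$ for each $\nu\in\mathcal T$ that is closed under $A(F)$ and whose last token belongs to a missed type.
- (d) The vertex $\sigma(\nu)$ for each missed node $\nu$ that is closed under $A(F)$.

Group (a) has at most $m$ vertices. Group (b) has at most $Dm/\theta\le\eta m$, by Lemma 4.2. Group (c) has at most $\gamma m\cdot Q2^Q=\eta m$, by Lemma 4.1(3). Group (d) has at most $\gamma m\le\eta m$. This proves the bound on $|M'|$.

Now fix a client $i$, and let $\mu$ be the longest prefix of $T(i)$ in $\mathcal T$. If $\mu=T(i)$, then $\mu$ is closed under $A(F_0)$ by feasibility. Otherwise the children of $\mu$ were not added, so $\mu$ is closed under $A(F_0)$ and has more than $\theta$ children. In both situations $\mu$ is closed under $A(F)$. We find a site for $i$ in each of two cases.

*Case 1.* Suppose that $\mu$ is open under $X^*$. Since $X^*$ is feasible, $\mu\ne T(i)$. Thus $\mu$ has more than $\theta$ children, and $\sigma(\mu)$ is in group (b).

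*Case 2.* Suppose that $\mu$ contains a token $g\in P(s)$ for some $s\in M^*$. Then $g\in H$, so $g$ belongs to the type of $s$. Let $\nu$ be the prefix of $\mu$ that ends in $g$.

*Case 2.1.* The type of $s$ is not missed. Group (a) contains a vertex $s'$ with $g\in P(s')$. Since $g\in T(i)$, Lemma 4.1(2) gives $w(i,s')\le(1+3\eta)r$.

*Case 2.2.* The type of $s$ is missed, and $\nu$ is closed under $A(F)$. Then $\sigma(\nu)$ is in group (c).

*Case 2.3.* The type of $s$ is missed, and $\nu$ is open under $A(F)$. Let $\nu'$ be the shortest prefix of $\mu$ that is closed under $A(F)$. It is longer than $\nu$, so its parent contains $g\in X^*\subseteq A(F^*)$. Hence $F^*$ collects $\nu'$. By minimality, the parent of $\nu'$ is open under $A(F)$, so $F$ does not collect $\nu'$. Thus $\sigma(\nu')$ is in group (d). □

*Proof of Theorem 4.3.* Algorithm 2 opens at most $(4Q\lambda_h+\lceil D'/\gamma\rceil)k$ facilities.

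If all agent lengths are replaced by $\infty$, the agent balls become single vertices. Lemma 3.1 and Proposition 3.1 therefore apply to Step 4. By Lemma 4.5,

$$|M|\le(1+\eta)(1+3\eta)m\le(1+\varepsilon)m.$$

Finally, $M\subseteq U(F)$ gives $r_1(F,M)\le r$, and Step 4 ensures $r_2(M)\le(1+3\eta)r\le(1+\varepsilon)r$. □

## 5 Limits of approximation

Throughout this section, $\alpha,\beta,\rho\ge1$ are arbitrary constants. We first note that the network must be restricted.

**Proposition 5.1.** *Unless* P = NP, *there is no $(\alpha,\beta,\rho)$-approximation on general graphs, even with symmetric lengths and no site budget.*

The next theorem gives the lower bounds in Table 1.

**Theorem 5.1.** *There is an absolute constant $\delta>0$ such that, unless* P = NP, *none of the following exists for planar graphs with symmetric lengths:*

1. *a $(1,\beta,\rho)$-approximation, even with no site budget;*
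2. *an $(\alpha,1,\rho)$-approximation with $\rho<3$;*
3. *a $(1+\delta,1+\delta,\rho)$-approximation with $\rho<3$;*
4. *an $(\alpha,\beta,1)$-approximation.*

*Proofs.* See Appendix A.4. □

Each of the three allowances in Theorem 4.3 is therefore necessary. Part 2 shows that the extra sites cannot be dropped. Part 3 shows that the facility factor cannot be lowered to $1+\varepsilon$. Part 4 shows that the extra client travel cannot be dropped.

## 6 Discussion

On a shared minor-free network, unrelated agent and client costs are compatible with strong guarantees. Without a site budget, an arbitrarily small percentage of extra facilities recovers the optimal travel cost. With a site budget and symmetric client costs, small increases in both budgets leave the best stretch at 3. A constant factor more facilities, together with slightly more sites, brings it down to 1+ε.

Several directions remain open.

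**Approximation performance.** We have not determined the best stretch with (1+ε)k facilities and O(m) sites. We know only that 3 is attainable and 1 is not. Our constants are also large. For fixed $h$, the facility factor in Theorem 4.3 is exponential in a polynomial of $1/\varepsilon$, and we make no claim about practical performance.

**Modeling considerations.** The budgeted algorithms use symmetric client costs, and it would be useful to remove this assumption. Capacities and fixed costs are other natural additions.

## A Omitted proofs

### A.1 Proof of Proposition 3.1

We follow the exchange argument of [7, 18]. It uses the following division theorem, obtained by applying the separators of [2] recursively [6, 12].

> For every $\zeta\in(0,1)$ there is $b=O_h(\zeta^{-2})$ with this property. Every $K_h$-minor-free graph on $N$ vertices has vertex sets $V_1,\dots,V_p$, each of size at most $b$, such that every vertex and every edge lies within some $V_j$, and $\sum_j|V_j\cap X|\le\zeta N$. Here $X$ is the set of vertices that lie in more than one $V_j$.

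Let $L$ be the output of Algorithm 1 and let $O$ be a minimum cover. Take a support on their disjoint union by Theorem 3.1, and divide it with $\zeta=\varepsilon/6$. Let $I_j:=(L\cap V_j)\setminus X$.

We claim that $(L\setminus I_j)\cup(O\cap V_j)$ is a cover. It suffices to consider a demand whose servers in $L$ all lie in $I_j$. Its servers induce a connected subgraph that meets both $L$ and $O$. So some server in $O$ is adjacent to a server in $I_j$. The latter lies in no part other than $V_j$, so the former lies in $V_j$. This proves the claim.

Local optimality now gives $|I_j|\le|O\cap V_j|$. Summing over $j$, with $N=|L|+|O|$, yields $|L|-\zeta N\le|O|+\zeta N$. Therefore

$$|L|\le\frac{1+\varepsilon/3}{1-\varepsilon/3}\,|O|\le(1+\varepsilon)|O|.\qquad\square$$

### A.2 Proof of Proposition 3.2

We use two published facts.

- There is $d=d(h)\ge1$ such that every $K_h$-minor-free graph on $N$ vertices has at most $dN$ edges [17].
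- If a set system on a finite weighted ground set has VC-dimension less than $h$, then some subset of the ground set, of size bounded in terms of $h$ and $\zeta$, meets every member that holds at least a $\zeta$ fraction of the weight [14].

The sets $N(B)$ have VC-dimension less than $h$. Indeed, if $h$ candidates were shattered, then for each pair of their agent balls some client ball would meet exactly that pair. The graph of Corollary 3.1 on these $h$ balls would be complete, which is impossible.

For $j\ge0$, let $\mathcal B_j$ consist of the $B\in\mathcal B$ with $2^j\le x(N(B))<2^{j+1}$. Choose a maximal $\mathcal P_j\subseteq\mathcal B_j$ whose distinct members satisfy $x(N(B)\cap N(B'))\le2^j/(2d)$.

Take the graph on $\mathcal P_j$ given by the second statement of Corollary 3.1. If $B_c(f,r)$ meets $n_f$ members of $\mathcal P_j$, those members span at least $n_f-1$ edges. Multiplying by $x_f$ and summing over $f$ gives

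$$2^j|\mathcal P_j|-x(\Phi)\le\sum_fx_f(n_f-1)\le\sum_{\text{edges }BB'}x(N(B)\cap N(B'))\le2^{j-1}|\mathcal P_j|.$$

Hence $|\mathcal P_j|\le2^{1-j}x(\Phi)$, and $\sum_j|\mathcal P_j|\le4x(\Phi)$.

By maximality, each $B\in\mathcal B_j$ has some $B'\in\mathcal P_j$, possibly $B$ itself, with

$$x(N(B)\cap N(B'))\ge\frac{2^j}{2d}\ge\frac{x(N(B'))}{4d}.$$

For each $j$ and each $B'\in\mathcal P_j$, apply the second fact on the ground set $N(B')$ with $\zeta=1/(4d)$. The union of the resulting sets meets every $N(B)$ and has size $O_h(x(\Phi))$. □

### A.3 Proof of Lemma 4.1

Delete the edges of infinite client length and contract those of zero client length. This preserves client distances and creates no $K_h$ minor. Treat each component separately, and give each original vertex the lists of its image.

Consider a linearly ordered partition of the vertices. A part $Y$ is *weakly $a$-reachable* from a part $Z$ if some path of length at most $a$ runs from $Z$ to $Y$ and meets no part earlier than $Y$. We use Theorem 1.7 of [3].

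> Given an edge-weighted $K_h$-minor-free graph and $\Delta>0$, one can compute in polynomial time an ordered partition into parts of diameter at most $\Delta$ with the following property. For every $a>\Delta$, the number of parts weakly $a$-reachable from any part is bounded by a function of $h$ and $a/\Delta$. For fixed $h$, the bound is polynomial in $a/\Delta$.

Apply this to the client lengths with $\Delta=\eta r$, and let $q$ be an integer bound for $a=2r$. Pick a vertex $z_Z$ in each part $Z$. Let $L(v)$ be the set of parts $Z$ that can be reached from the vertex $v$ by a path of length at most $r$ meeting no part earlier than $Z$. Then $|L(v)|\le q$.

Let $J:=\lfloor1/\eta\rfloor+3$ and $Q:=q(J+1)$. The tokens are the pairs $(Z,j)$ with $j\in\{0,\dots,J\}$, ordered lexicographically. Set

$$\begin{aligned}
B(Z,j)&:=B_w(z_Z,j\eta r),\\
P(s)&:=\{(Z,j):Z\in L(s),\ w(z_Z,s)\le j\eta r\},\\
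T(i)&:=\{(Z,j):Z\in L(i),\ w(i,z_Z)+j\eta r\le(1+3\eta)r\}.
\end{aligned}$$

Property 2 follows from these definitions and the triangle inequality.

For property 1, let $Z$ be the earliest part met by a shortest path from $i$ to $s$. Using symmetry, $Z\in L(i)\cap L(s)$. The path passes within $\eta r$ of $z_Z$, so $w(i,z_Z)+w(z_Z,s)\le(1+2\eta)r$. Let $j=\lceil w(z_Z,s)/(\eta r)\rceil$. Then $w(i,z_Z)+j\eta r\le(1+3\eta)r$. Hence $j\le J$ and $(Z,j)\in T(i)\cap P(s)$.

For property 3, the bound on list sizes is immediate. Suppose that $Y,Z\in L(v)$ and that $Y$ is no later than $Z$. Joining the two defining paths at $v$ shows that $Y$ is weakly $2r$-reachable from $Z$. So all subsets of lists with last token $(Z,j)$ lie within one fixed set of at most $Q$ tokens. There are at most $2^Q$ such subsets. □

### A.4 Proofs of Proposition 5.1 and Theorem 5.1

We use three hardness results. Set cover is NP-hard to approximate within any constant [9]. Vertex cover is NP-hard on planar graphs [13], and hence on connected planar graphs. Vertex cover on cubic graphs is NP-hard to approximate within some constant greater than 1 [1].

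All lengths below are symmetric. An *agent edge* has agent length 0 and client length $\infty$. A *client edge* has agent length $\infty$ and a stated client length.

**Proposition 5.1 and part 1.** Given a set cover instance, create a candidate for each set and a client for each element. For each incidence, create a vertex joined to the candidate by an agent edge and to the client by a client edge of length 0. Impose no site budget.

A set $F$ belongs to a design of finite cost exactly when it is a set cover, and that cost is then 0. By trying all $k$, an $(\alpha,\beta,\rho)$-approximation gives an $\alpha$-approximation for set cover. This proves Proposition 5.1.

If the instance is vertex cover in a planar graph, the constructed network is a subdivision of that graph and is planar. Taking $\alpha=1$ proves part 1.

**Part 2.** This is the usual k-supplier reduction. Let $\Gamma$ be a connected planar graph, and make all its edges agent edges. Beside each edge $uv$, add a client joined to $u$ and $v$ by client edges of length 1. Let $\Phi$ be one vertex of $\Gamma$, and let $k=1$.

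Agents reach exactly $V(\Gamma)$. Each client is at distance 1 from its two neighbors and at least 3 from the rest of $V(\Gamma)$. If $\Gamma$ has a vertex cover of size $m$, then $\mathrm{OPT}=1$. The sites returned by an $(\alpha,1,\rho)$-approximation with $\rho<3$ then form a vertex cover of size at most $m$.

**Part 3.** Let $\Gamma$ be a cubic graph on vertices $1,\dots,p$, with $N$ edges and minimum vertex cover size $\tau$. Note that $N\le3\tau$.

Take grid points in rows $1,\dots,2p+1$ and columns $1,\dots,2N$. Join consecutive points of each row by agent edges. Also join the last points of consecutive odd rows by agent edges, drawn to the right of the grid. The candidates are the first points of row 1 and of the even rows. Thus one candidate reaches all odd rows, and row $2u$ represents vertex $u$.

For the $e$-th edge $uv$ of $\Gamma$, with $u<v$, let $a=2e-1$ and define

$$\begin{aligned}
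&S_1=\{(2u-1,a)\},&&S_2=\{(2u,a)\},&&S_3=\{(2u+1,a),\dots,(2v-1,a)\},\\
&S_4=\{(2v-1,a+1)\},&&S_5=\{(2v,a+1)\},&&S_6=\{(2v+1,a+1)\}.
\end{aligned}$$

Join consecutive points of $S_3$ by client edges of length 0. For $j=1,\dots,5$, the sets $S_j$ and $S_{j+1}$ contain a pair of neighboring grid points. Add a client $i_j$ joined to these two points by client edges of length 1.

The network is planar, and agents reach only grid points. Client $i_j$ is at distance 1 from every point of $S_j\cup S_{j+1}$, and at least 3 from every other grid point.

Let $m=3N$ and $k=\tau+1$; we may try all values of $k$. Open row 1 and the rows of a minimum vertex cover. For each edge $uv$, place sites in $S_2,S_4,S_6$ if $u$ is in the cover. Otherwise place them in $S_1$, at the first point of $S_3$, and in $S_5$. This shows that $\mathrm{OPT}=1$.

Now consider the output of a $(1+\delta,1+\delta,\rho)$-approximation with $\rho<3$ and $\delta\le1$. Every edge gadget contains at least three sites, because $i_1,i_3,i_5$ cannot share one. If neither row $2u$ nor row $2v$ has a facility, the gadget needs sites in all four of $S_1,S_3,S_4,S_6$. So the opened even rows leave at most $3\delta N$ edges of $\Gamma$ uncovered. Adding one endpoint of each such edge gives a vertex cover of size at most

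$$(1+\delta)(\tau+1)+3\delta N\le(1+10\delta)\tau+2.$$

Instances with bounded $\tau$ can be solved exactly, so this contradicts [1] for small enough $\delta$.

**Part 4.** Take a set cover instance with sets $S_1,\dots,S_p$ and $N$ elements. Let $t:=\lfloor\beta N\rfloor+1\ge2$ and $a_\ell:=(t+1)^{-\ell}$. Build a grid with rows $0,\dots,p$ and a block of $t$ consecutive columns for each element.

- The clients are the points of row 0, which has no horizontal edges. The candidates are the first points of rows $1,\dots,p$.
- Vertical edges between rows $\ell-1$ and $\ell$ are client edges of length $a_{\ell-1}-a_\ell$.
- Horizontal edges of row $\ell\ge1$ have agent length 0. Their client length is $a_\ell/t$ inside the block of an element of $S_\ell$, and $\infty$ elsewhere.

These numbers have polynomial bit length. Agents cannot leave their row, and clients cannot leave their block. Let $m=N$.

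If $j\in S_\ell$, every client of block $j$ can reach any point of row $\ell$ in that block at cost at most $(1-a_\ell)+(t-1)a_\ell/t\le1$. So a set cover of size $k$ gives $\mathrm{OPT}\le1$.

Suppose instead that $j\notin S_\ell$. Consider a client path of finite length from a client of block $j$ to a point of row $\ell$ in a different column. It must use a horizontal edge in some row $\ell'\ne\ell$.

- If $\ell'<\ell$, its length is at least $1-a_\ell+a_{\ell-1}/t>1$.
- If $\ell'>\ell$, its length is at least $1-a_\ell+2(a_\ell-a_{\ell+1})>1$.

Thus each point of row $\ell$ is within distance 1 of at most one client of block $j$.

When a set cover of size $k$ exists, an $(\alpha,\beta,1)$-approximation returns a design with $r_2\le1$ whose sites lie on opened rows. If those rows missed an element, its block would need $t>\beta m$ sites. They therefore form a set cover of size at most $\alpha k$, contradicting [9]. □
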